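# Distributed Sub-gradient Method without a Mobility Model: a Local Step-size Rule for Labelled Nodes and Doubly Stochastic Weights

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider nodes of a Delay Tolerant Network (DTN) that minimize a sum of convex Lipschitz functions by doubly stochastic averaging and local sub-gradient steps. Masiero and Neglia studied this method under stationary Markov mobility and left its asynchronous convergence as a conjecture. We keep their iteration, change its step-sizes, and remove the mobility model. We give one step-size rule under which all estimates converge to a common minimizer, if a minimizer exists, whenever averaging alone reaches consensus from every starting time. This condition is necessary for any step-sizes that do not depend on the objective. The rule acts only at contacts, adds five scalars to each message, and needs neither a clock nor the network size. It requires node labels with a unique maximum, and we show that no deterministic, objective-independent rule for anonymous nodes can replace it. When the diagonal and the nonzero weights are bounded away from zero, the rule is also nearly optimal on each such contact sequence. After $\nu$ successive intervals of joint connectivity its worst-case error is $O(\nu^{-1/2}\log^p\nu)$, for any chosen $p>1/2$. No objective-independent step-sizes achieve $o(\nu^{-1/2})$, even if all future contacts are known.

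**Key-words:** delay tolerant networks, distributed optimization, consensus, sub-gradient, asynchronous updates

## 1 Introduction

In [1], Masiero and Neglia bring the distributed sub-gradient method of Nedić and Ozdaglar [2, 3] to networks in which mobile nodes communicate only when they meet. The analyses available to them assumed bounded times between contacts [2, 3] or independent and identically distributed contacts [4]. Their main result concerns synchronous updates with contacts driven by a stationary, irreducible and aperiodic Markov chain. For asynchronous updates they observe that the limit can be biased, and they conjecture a remedy.

Other analyses weaken the hypotheses in several ways, but still control how long the network stays disconnected. State-dependent contacts are treated in [5], and communication that thins out on a prescribed schedule in [6]. Aghajan and Touri [7] allow general dependence and matrices that are doubly stochastic only in conditional expectation. They require connectivity in conditional expectation over windows of fixed length. Redder, Ramaswamy and Karl [8] study a related gradient method in which the age of information is dominated by an integrable random variable. Asynchronous step-sizes are available for Poisson gossip [9] and for bounded delays [10].

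The closest result we know that needs no such control is by Lu, Tang, Regier and Bow [11]. They assume only that the pairs meeting infinitely often form a connected graph. Their algorithms are not sub-gradient methods, and they apply to strictly convex, continuously differentiable functions of one real variable.

We show that the sub-gradient method itself needs no control on disconnection times, in any dimension and without smoothness. We assume convex Lipschitz functions whose sum has a minimizer, and doubly stochastic weights. All step-sizes considered are independent of the objective.

- If the nodes have labels with a unique maximum, one local asynchronous rule gives convergence on every weight sequence that reaches consensus from every starting time. On any other sequence, no step-sizes give convergence for all problems (Theorem 1).
- If moreover the diagonal and the nonzero weights are bounded away from zero, the worst-case rate of the rule is optimal on each such sequence, up to a logarithmic factor and a constant depending on the sequence (Theorems 2 and 3). The comparison is with all step-sizes for the same iteration, including those chosen with knowledge of the future.
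- Without labels, no deterministic rule has the first property, even for four nodes (Proposition 1).

The rule borrows several ideas. Organizing an asynchronous computation in rounds is the idea of a synchronizer [12]. Detecting completion through a conserved quantity goes back to credit recovery [13], and a leader that counts nodes by acting as a sink for diffusing mass appears in [14]. Stopping tests for consensus such as [15] use a bound on the diameter or size of the network. The new ingredient here is a test that needs no such bound and no lower bound on the weights. After a finite transient it certifies that a product of weight matrices is a contraction (Lemma 2 and Proposition 2).

Section 2 reviews the method, and Section 3 explains why its usual step-sizes must change. Section 4 presents the rule and analyzes the backward products. Section 5 proves convergence and the rate bounds. Section 6 applies them to mobility models, and Section 7 concludes. Two auxiliary lemmas are proved in the appendices.

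## 2 Overview of the Distributed Sub-gradient Method

There are $M\ge2$ nodes, and node $i$ has access only to $f_i$ in the following problem.

**Problem 1.** *Given convex $L$-Lipschitz functions $f_1,\dots,f_M:\mathbb R^N\to\mathbb R$ whose sum $f$ attains its minimum $f^*$, find a minimizer of $f$.*

Slot $k\ge1$ leads from time $k$ to time $k+1$. As in equation (9) of [1], the estimates follow

$$x^i(k+1)=\sum_{j=1}^M a_{ij}(k)\,x^j(k)-\gamma_i(k)\,d^i(k),\qquad d^i(k)\in\partial f_i(x^i(k)). \tag{1}$$

Node $i$ receives a message from $j\neq i$ when $a_{ij}(k)>0$. **Throughout, every matrix $A(k)=(a_{ij}(k))$ is nonnegative and doubly stochastic.** We write $X(k)$ for the matrix whose rows are the estimates. Norms are Euclidean, so $\|d^i(k)\|\le L$.

The analysis in [1] uses the following conditions, in addition to its mobility model:

1. all nodes use the same step-size $\gamma(k)$, with $\sum\gamma(k)=\infty$ and $\sum\gamma(k)^2<\infty$;
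2. the sub-gradients are bounded;
3. the matrices are symmetric;
4. all diagonal entries and all nonzero entries are at least some $\eta>0$;
5. the pairs $\{i,j\}$ with $a_{ij}(k)>0$ for infinitely many $k$ form a connected graph.

Condition 2 is part of Problem 1. We assume the others only where stated.

A *run* consists of an instance of Problem 1, initial estimates, and a choice of the sub-gradients in (1). An array $(\gamma_i(k))$ of nonnegative step-sizes *solves Problem 1* on a weight sequence if, in every run, all estimates converge to the same minimizer. The array may depend on the whole weight sequence, but not on the run.

Let $P(t,s)=A(t-1)\cdots A(s)$ be the backward product, with $P(s,s)=I$, and let $J=\mathbf 1\mathbf 1^T/M$. The sequence has the *consensus property* if

$$\lim_{t\to\infty}P(t,s)=J\qquad\text{for every }s.$$

This is a property of one sequence. It involves no probability and no rate.

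We measure the progress of the network in two ways.

- Put $t_0=1$, and let $t_{n+1}$ be the first $t>t_n$ such that all entries of $P(t,t_n)$ are at least $1/(2M)$. The number of *mixing intervals* completed by time $k$ is $K(k)=\max\{n:t_n\le k\}$.
- Put $u_0=1$, and let $u_{n+1}$ be the first $t>u_n$ such that the contacts in slots $u_n,\dots,t-1$ together form a connected undirected graph. The number of *connectivity intervals* completed by time $k$ is $\nu(k)=\max\{n:u_n\le k\}$.

A time that does not exist is set to $\infty$. Under condition 5 every $u_n$ is finite.

Let $\operatorname{diam}X$ be the largest distance between two rows of $X$. We use three elementary facts.

**(F1)** If all entries of $P(t,s)$ are at least $\theta$, the same holds for $P(t',s')$ whenever $s'\le s\le t\le t'$. Indeed, multiplying on either side by a doubly stochastic matrix takes convex combinations of entries.

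**(F2)** If a stochastic matrix $P$ has a column with all entries at least $\theta$, then $\operatorname{diam}(PX)\le(1-\theta)\operatorname{diam}X$. Indeed, each row of $PX$ is $\theta$ times one fixed row of $X$, plus $1-\theta$ times a point in the convex hull of the rows.

**(F3)** If infinitely many disjoint intervals of slots have a product with a column bounded below by $1/(2M)$, the consensus property holds. This follows from (F2), since averaging preserves the mean and never increases the diameter.

The next lemma is standard. We prove it in Appendix A.

**Lemma 1.** *The consensus property holds if and only if every $t_n$ is finite, and it implies condition 5. Under condition 4 there is $c=c(M,\eta)$ such that $K(k)\ge\lfloor\nu(k)/c\rfloor$. In particular, under condition 4 the consensus property is equivalent to condition 5.*

## 3 Optimization in DTNs: Motivation

A group of nodes that keeps taking steps while isolated drifts towards its own optimum. A toy example shows that this matters even for stationary Markov mobility.

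Three nodes occasionally gather. In a gathering slot $A(k)=J$, and otherwise $A(k)=I$. The gaps $G_1,G_2,\dots$ between gatherings are independent, with

$$\Pr(G_j\ge n)=n^{-a},\qquad n=1,2,\dots \tag{2}$$

Take $f_1(x)=-x$, $f_2(x)=2\max(x,0)$ and $f_3=0$, so that $f(x)=|x|$. Let $a=5/4$, and use $\gamma(k)=k^{-2/3}$, which satisfies condition 1. The time to the next gathering is an irreducible, aperiodic, positive recurrent Markov chain, which we start in equilibrium.

By the strong law, almost surely there is $C$ such that the $n$-th gap ends before time $Cn$ for all $n$. By the second Borel–Cantelli lemma, $G_n\ge n^{4/5}$ infinitely often. During such a gap $x^1$ increases by at least $(n^{4/5}-1)(Cn)^{-2/3}$, which tends to infinity. Hence the estimates are almost surely unbounded.

Thus, for countable state spaces, the convergence claim in the version of [1] that we cite needs a further restriction on the step-sizes. Its Proposition 3 asserts a geometric bound on $P(t,s)-J$ that is uniform in $s$, and arbitrarily long gaps exclude such a bound.

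One may hope to repair this by basing the steps on local contact counts, as proposed in [1, Section 5]. Without a mobility model, no rule of that kind suffices.

Call a rule *anonymous and deterministic* if it has the following form. All nodes start in the same internal state, which is independent of the run. In slot $k$, node $i$ computes its next state and its step-size by a function common to all nodes. The arguments of this function are $k$, $M$, the node's own state, and the multiset of pairs $(a_{ij}(k),\text{state of }j)$ received from other nodes. The proof below is a symmetry argument in the manner of Angluin [16].

**Proposition 1** (Anonymous rules fail). *For every anonymous deterministic rule there is a sequence with $M=4$, satisfying conditions 3–5, on which its step-sizes do not solve Problem 1.*

*Proof.* Let $B$ average the pairs $\{1,2\}$ and $\{3,4\}$ with weights $1/2$. Let $B'$ do the same for $\{1,3\}$ and $\{2,4\}$. By induction, on any sequence made of $B$ and $B'$ all nodes have the same state at each time, and this state does not depend on the sequence. So $\gamma_i(k)=\gamma(k)$ for one fixed sequence $\gamma$.

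If $\sum\gamma(k)<\infty$, alternate $B$ and $B'$, start at $0$, and take $f_i(x)=|x-b|$ with $b>\sum\gamma(k)$. The estimates cannot approach $b$.

Otherwise, alternate single slots of $B'$ with finite stretches of $B$ whose steps sum to at least $1$. Take $f_1=f_2=-x$ and $f_3=f_4=2\max(x,0)$. Then $x^1+x^2$ increases by at least $2$ in every stretch, so it does not converge. $\square$

## 4 Extension to Arbitrary Mobility

We replace the mobility model with the following assumption.

**Assumption 1** (Weights). *The sequence $(A(k))$ has the consensus property.*

In view of Proposition 1, we also need to break symmetry.

**Assumption 2** (Labels). *Each node $i$ knows its own real label $\ell_i$, and exactly one node has the largest label.*

Distinct addresses satisfy Assumption 2. So do, with probability one, labels drawn independently and uniformly from $[0,1]$. In the analysis we call the node with the largest label node 1. It need not know that its label is the largest.

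The idea is that node 1 keeps refilling an averaged variable to the level $1$ and records the total it has added. That total tends to $M$, and it is close to $M$ only if the variable is close to $1$ at every node. One such variable, $g$, measures the size of the network. A second, $h$, is restarted in each round and detects that the round has reached everybody.

Reaching everybody does not imply mixing, as permutation matrices show. Node 1 therefore refills $h$ only when it still holds a fair share of a unit mass $w$ released at the start of the round.

Fix positive numbers $\alpha_1,\alpha_2,\dots$, known to all nodes, with

$$\sum_r\alpha_r=\infty,\qquad\sum_r\alpha_r^2<\infty. \tag{3}$$

**Rule 1** (Step-sizes). Node $i$ stores a *tag* $(\lambda_i,r_i)$, initially $(\ell_i,1)$, and numbers $g_i,w_i,h_i,m_i,H_i$, all initially $1$. It sends $(\lambda_i,r_i,g_i,w_i,h_i)$ together with its estimate. In slot $k$ it does the following.

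**S1.** It replaces its tag by the lexicographically largest of its own tag and the tags received. Call the result $(\lambda,r)$.

**S2.** Using on the right the values and tags held at the start of the slot, its own included, it sets
$$g_i\leftarrow\sum_{j:\ \lambda_j=\lambda}a_{ij}(k)\,g_j,\qquad (w_i,h_i)\leftarrow\sum_{j:\ (\lambda_j,r_j)=(\lambda,r)}a_{ij}(k)\,(w_j,h_j).$$

**S3.** If $\lambda=\ell_i$, it performs these operations in order.

- (a) It adds $1-g_i$ to $m_i$ and sets $g_i\leftarrow1$.
- (b) If $w_i\ge1/(3m_i)$, it adds $1-h_i$ to $H_i$ and sets $h_i\leftarrow1$.
- (c) If $H_i>\max\{1,\,m_i-\tfrac14\}$, it *closes round $r$*: it sets $r_i\leftarrow r+1$ and resets $w_i,h_i,H_i$ to $1$.

**S4.** It uses $\gamma_i(k)=\alpha_r$ if S1 changed its tag or S3 closed a round. Otherwise it uses $\gamma_i(k)=0$.

The values $g_i,w_i,h_i$ stay in $[0,1]$, and $m_i\ge1$ is nondecreasing. If $a_{ii}(k)=1$, then S1 and S2 change nothing, and neither does repeating S3. So a node without a contact is idle, and no node needs to know $k$.

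Write $m=m_1$ and $H=H_1$. Let $r(k)$ be the value of $r_1$ at time $k$, and let $s_r$ be the first time at which $r(k)=r$. Define three vectors from the current values of the variables:

- $\hat g_i=g_i$ if $\lambda_i=\ell_1$, and $\hat g_i=0$ otherwise;
- $(\hat w_i,\hat h_i)=(w_i,h_i)$ if node $i$ has the same tag as node 1, and $(\hat w_i,\hat h_i)=(0,0)$ otherwise.

We denote the coordinate vectors by $e_1,\dots,e_M$. Inequalities between vectors are entrywise.

**Lemma 2** (Invariants). *Let Assumption 2 hold. In slot $k$, steps S1 and S2 together multiply each of $\hat g,\hat w,\hat h$ by $A(k)$. If $r(k)=r$, then just before the test S3(c) of that slot,*

$$\mathbf 1^T\hat g=m\le M,\qquad \mathbf 1^T\hat h=H,\qquad P(k+1,s_r)\,e_1=\hat w\ \ge\ \frac{\hat h}{3M}. \tag{4}$$

*Proof.* Only node 1 creates tags with first component $\ell_1$. Its tag is therefore always the largest in the network, and S1 never changes it.

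Suppose node $i$ holds this tag after S1. Then S2 gives it the values $\sum_ja_{ij}(k)(\hat w_j,\hat h_j)$. If it does not hold this tag, then no $j$ with $a_{ij}(k)>0$ held it, and that sum is zero. The same argument applies to $\hat g$. This proves the first claim.

Step S3 at a node other than 1 does not affect the three vectors. Initially $\hat g=e_1$ and $m=1$. At time $s_r$ we have $\hat w=\hat h=e_1$ and $H=1$. Multiplication by $A(k)$ preserves sums, and each refill adds the same amount to a vector and to its counter. The vector $\hat w$ is not otherwise changed within a round. This gives the equalities in (4), and $m\le M$ follows from $\hat g\le\mathbf 1$.

The inequality $\hat w\ge\hat h/(3M)$ holds at time $s_r$ and is preserved by nonnegative matrices. Step S3(b) raises $\hat h_1$ to $1$ only when $\hat w_1\ge1/(3m)\ge1/(3M)$, so it preserves the inequality too. $\square$

We can now show that the backward products contract uniformly when time is counted in rounds. Under Assumption 1, set

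$$n_0=\lceil2M\log(4M)\rceil,\qquad r_0=r(t_{n_0})+1.$$

**Proposition 2** (Contraction of the backward product). *Let Assumptions 1 and 2 hold.*

*(a) Every round closes. More precisely, $r(k)\ge\lfloor(K(k)+1)/(n_0+1)\rfloor$ and $s_{r_0}\le t_{2n_0+1}$.*

*(b) For $r\ge r_0$, every entry in the first column of $P(s_{r+1},s_r)$ is at least $1/(6M)$.*

*(c) For $r\ge r_0$, each node has exactly one nonzero step-size in the slots $s_r,\dots,s_{r+1}-1$, and it equals $\alpha_r$.*

*Proof.* Let $Z=\operatorname{diag}(0,1,\dots,1)$. Suppose that nonnegative vectors satisfy

$$v(k+1)=ZA(k)v(k) \tag{5}$$

for $t_n\le k<t_{n+1}$. Dropping every factor $Z$ except the leftmost gives $v(t_{n+1})\le ZP(t_{n+1},t_n)v(t_n)$. The first row of $P(t_{n+1},t_n)$ is bounded below by $1/(2M)$, so

$$\mathbf 1^Tv(t_{n+1})\le\Big(1-\frac1{2M}\Big)\mathbf 1^Tv(t_n).$$

Hence, if (5) holds during $n_0$ consecutive mixing intervals, a total of at most $M$ falls strictly below $1/4$.

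By Lemma 2, the vector $v=\mathbf 1-\hat g$ satisfies (5) in every slot. Therefore

$$M-\tfrac14<m\le M\qquad\text{from time }t_{n_0}\text{ on}. \tag{6}$$

(a) It suffices to show that $r(t_{n+n_0+1})>r(t_n)$ for every $n\ge n_0$. Suppose instead that both equal $r$.

Consider a slot $k$ with $t_{n+1}\le k<t_{n+n_0+1}$. Since $s_r\le t_n$, (F1), (4) and (6) give $\hat w_1\ge1/(2M)\ge1/(3m)$. So node 1 refills $h$ in all these slots, and $v=\mathbf 1-\hat h$ satisfies (5) during $n_0$ mixing intervals. In the last of these slots,

$$H>M-\tfrac14\ge\max\{1,m-\tfrac14\}.$$

The round then closes, a contradiction.

(b) Let $r\ge r_0-1$. Round $r$ closes after time $t_{n_0}$, so at its closing $H>m-\frac14>M-\frac12$. The $M$ entries of $\hat h$ are at most $1$ and sum to $H$, so each exceeds $1/2$. Now (4) gives the claim.

(c) The argument for (b) shows that every node holds the tag $(\ell_1,r)$ just before round $r\ge r_0-1$ closes. Fix $r\ge r_0$. At time $s_r$, each node $i\ne1$ holds $(\ell_1,r-1)$. During the slots $s_r,\dots,s_{r+1}-1$ the only larger tag it can receive is $(\ell_1,r)$, and it does receive it. So it changes its tag exactly once, and it does not execute S3. Node 1 takes its only step in slot $s_{r+1}-1$, when it closes the round. By S4, all these steps equal $\alpha_r$. $\square$

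## 5 Asynchronous Updates: Convergence and Rate

Within a round the nodes step at different times, which may be arbitrarily far apart. Nevertheless a round acts as one approximate sub-gradient step for $F=f/M$. Define

$$z_r=\frac1M\sum_ix^i(s_r),\qquad\Delta_r=\operatorname{diam}X(s_r),\qquad\delta_r=\Delta_r+ML\alpha_r,\qquad\varepsilon_r=L^2\alpha_r^2+4L\alpha_r\delta_r.$$

**Proposition 3** (Effect of one round). *Under Assumptions 1 and 2 and Rule 1, for every $r\ge r_0$,*

$$\Delta_{r+1}\le\Big(1-\frac1{6M}\Big)\Delta_r+2ML\alpha_r, \tag{7}$$

$$\|x^i(k)-z_r\|\le\delta_r\qquad\text{for all }i\text{ and }s_r\le k\le s_{r+1}, \tag{8}$$

$$\|z_{r+1}-y\|^2\le\|z_r-y\|^2-2\alpha_r\big(F(z_r)-F(y)\big)+\varepsilon_r\qquad\text{for all }y\in\mathbb R^N. \tag{9}$$

*Proof.* Let $k_j$ be the slot in which node $j$ steps during round $r$, and write $d^j=d^j(k_j)$. For $s_r\le k\le s_{r+1}$, iterating (1) gives

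$$x^i(k)=\sum_jP(k,s_r)_{ij}\,x^j(s_r)-\alpha_r\sum_{j:\,k_j<k}P(k,k_j+1)_{ij}\,d^j.$$

The last term has norm at most $ML\alpha_r$. The first term and $z_r$ both lie in the convex hull of the estimates at time $s_r$, which gives (8). Taking $k=s_{r+1}$ and using (F2) with Proposition 2(b) gives (7).

By double stochasticity, $z_{r+1}=z_r-\alpha_r\bar d$, where $\bar d=\frac1M\sum_jd^j$ has norm at most $L$. The sub-gradient inequality and (8) yield

$$\langle d^j,z_r-y\rangle\ge f_j(x^j(k_j))-f_j(y)-L\delta_r\ge f_j(z_r)-f_j(y)-2L\delta_r.$$

Average over $j$ and expand $\|z_r-y-\alpha_r\bar d\|^2$ to obtain (9). $\square$

The consequences of an inequality such as (9) are known. Part (a) below is the classical quasi-Fejér argument. Part (b) follows the last-iterate technique of Shamir and Zhang [17], in the weighted form of [18]. Both are proved in Appendix B.

**Lemma 3.** *Let $F:\mathbb R^N\to\mathbb R$ be continuous with a minimizer $x^*$. Suppose (9) holds for all $r\ge r_0$, with some $\alpha_r>0$ and $\varepsilon_r\ge0$.*

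*(a) If $\sum\alpha_r=\infty$ and $\sum\varepsilon_r<\infty$, then $z_r$ converges to a minimizer of $F$.*

*(b) For $T\ge r_0$ and $W_j=\sum_{r=j}^T\alpha_r$,*

$$2\big(F(z_T)-F(x^*)\big)\le\frac{\|z_{r_0}-x^*\|^2}{W_{r_0}}+\sum_{r=r_0}^T\frac{\varepsilon_r}{W_{\min(r+1,T)}}.$$

We can now prove the main result.

**Theorem 1** (Convergence). *Let Assumption 2 and (3) hold. For every sequence of doubly stochastic matrices, the following are equivalent:*

*(i) the sequence has the consensus property;*

*(ii) the step-sizes of Rule 1 solve Problem 1;*

*(iii) some array of step-sizes solves Problem 1.*

*Under condition 4, each of these is equivalent to condition 5.*

*Proof.* (i)⇒(ii). By (7), $(\Delta_r)$ is bounded by a geometric sequence plus the convolution of $(2ML\alpha_r)$ with a summable geometric sequence. Young's inequality and (3) show that it is square summable. Hence $\sum\delta_r^2<\infty$, and $\sum\varepsilon_r<\infty$ by Cauchy–Schwarz. By Lemma 3(a), $z_r$ converges to a minimizer. Since every round closes and $\delta_r\to0$, (8) shows that all estimates converge to the same point.

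(ii)⇒(iii) is immediate, because Rule 1 does not depend on the run.

(iii)⇒(i). The array has infinitely many nonzero entries. Otherwise, estimates started at $0$ could not approach the minimizer of $f_j(x)=|x-b|$ for large $b$.

Fix $(i,k)$ with $\gamma_i(k)>0$. Take $f_j(x)=\max(x,0)$ for all $j$, and start at $0$. Choose $d^i(k)=1$ and let every other sub-gradient be $0$. These choices are valid, since all estimates are zero up to time $k$ and nonpositive afterwards. For $t>k$,

$$X(t)=-\gamma_i(k)\,P(t,k+1)\,e_i.$$

The estimates have a common limit, and their sum is constant for $t>k$. Thus $P(t,k+1)e_i\to\mathbf 1/M$, and for some $t$ this column is bounded below by $1/(2M)$. Since $k$ can be arbitrarily large, (F3) gives (i).

The last assertion follows from Lemma 1. $\square$

We turn to rates. Fix $L,R>0$, a weight sequence and an array of step-sizes. Define the worst-case error

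$$\mathcal E(k)=\sup\ \max_i\big(f(x^i(k))-f^*\big).$$

The supremum is over all runs, in any dimension, with $L$-Lipschitz local functions and with $\max_i\|x^i(1)-x^*\|\le R$ for some minimizer $x^*$.

**Theorem 2** (Rate of Rule 1). *Let Assumptions 1 and 2 hold. Use Rule 1 with $\alpha_r=r^{-1/2}\log^{-p}(r+2)$, where $p>1/2$. Then, for all $k$,*

$$\mathcal E(k)\le C\,\frac{\log^p(K(k)+2)}{\sqrt{K(k)+1}},$$

*where $C$ depends only on $M,L,R,p$ and the time $t_{2n_0+1}$.*

*Proof.* The sequence $\alpha$ is decreasing, is bounded by $1$, and satisfies (3). Below, $C$ denotes constants with the stated dependence.

By (1), $\|x^i(k)-x^*\|\le R+Lk$. Also $r_0\le s_{r_0}\le t_{2n_0+1}$. This proves the claim for $k\le s_{r_0}$, and it bounds $r_0$, $\Delta_{r_0}$ and $\|z_{r_0}-x^*\|$ by $C$.

Divide (7) by $\alpha_{r+1}$. Since $\alpha_r/\alpha_{r+1}\to1$, the resulting recursion for $\Delta_r/\alpha_r$ has a bounded additive term, and its coefficient is at most $1-1/(12M)$ beyond an index depending only on $M$ and $p$. Hence $\delta_r\le C\alpha_r$ and $\varepsilon_r\le C\alpha_r^2$ for $r\ge r_0$.

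Apply Lemma 3(b), using

$$W_{r_0}\ge T\alpha_T/r_0,\qquad W_{\min(r+1,T)}\ge\max(T-r,1)\,\alpha_T.$$

As $\sum\alpha_r^2<\infty$, the first term and the terms with $r\le T/2$ contribute at most $C/(T\alpha_T)$. For $r>T/2$ we have $\varepsilon_r\le C\alpha_T^2$, so these terms contribute at most $C\alpha_T\log(T+2)$. Since $p>1/2$,

$$F(z_T)-F(x^*)\le C\,T^{-1/2}\log^p(T+2).$$

For $k>s_{r_0}$ take $T=r(k)$. By (8), $f(x^i(k))\le f(z_T)+ML\delta_T$, so the same bound holds for $\mathcal E(k)$. Finally, Proposition 2(a) and $T\ge1$ give $T\ge(K(k)+1)/(2n_0+2)$. The claim follows because $T^{-1/2}\log^p(T+2)$ is eventually decreasing. $\square$

Rule 1 takes steps rarely, and one might expect more frequent steps to do better on favourable sequences. The next theorem limits the possible gain on every sequence.

**Theorem 3** (Lower bound on every sequence). *For every doubly stochastic sequence satisfying condition 5, and every array of nonnegative step-sizes,*

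$$\limsup_{k\to\infty}\sqrt{\nu(k)}\;\mathcal E(k)\ge\frac{LR}{9}.$$

*Proof.* Put $\kappa=1/9$. Suppose that $\mathcal E(k)\le\kappa LR/\sqrt{\nu(k)}$ for all $k\ge u_{n_1}$, where $n_1\ge1$. We show first that the steps must be small, and then that they are too small for another instance.

For $i\ne j$, fix a run with $N=1$, started at $0$, in which

$$f_i(x)=-Lx/2,\qquad f_j(x)=L\max(x,0),$$

and all other functions vanish. Here $f(x)=L|x|/2$. So in each of these runs, for $n\ge n_1$,

$$|x^l(k)|\le b_n:=\frac{2\kappa R}{\sqrt n}\qquad\text{for all }l\text{ and all }k\ge u_n.$$

Fix $i$ and $n\ge n_1$. The contacts in the slots $u_n,\dots,u_{n+1}-2$, of which there may be none, form a disconnected graph. Let $S$ be the component containing $i$, choose $j\notin S$, and consider the run for $(i,j)$.

In each of those slots averaging preserves $\sum_{l\in S}x^l$, so this sum increases by exactly $L\gamma_i(k)/2$. Its total increase is at most $2(M-1)b_n$. In the remaining slot $k=u_{n+1}-1$, equation (1) gives $L\gamma_i(k)/2\le2b_n$. Therefore

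$$\sum_{k=u_n}^{u_{n+1}-1}\gamma_i(k)\le\frac{4Mb_n}{L}=\frac{8M\kappa R}{L\sqrt n}.$$

Summing over the intervals, we obtain for all $i$ and all large $n$

$$\sum_{k<u_n}\gamma_i(k)\le\frac{17M\kappa R\sqrt n}{L}. \tag{10}$$

Fix such an $n$, large enough that $\sigma=L/(34M\kappa\sqrt n)\le L$. Take $f_l(x)=\sigma|x-R|$ for all $l$, and start at $0$. By (10), the mean of the estimates at time $u_n$ is at most $R/2$. Some estimate is then at most $R/2$, so

$$\frac{\kappa LR}{\sqrt n}\ge\mathcal E(u_n)\ge\frac{M\sigma R}{2}=\frac{LR}{68\kappa\sqrt n}.$$

This requires $\kappa^2\ge1/68$, whereas $\kappa^2=1/81$. $\square$

Combining the two bounds with Lemma 1 gives the following.

**Corollary 1.** *Let Assumption 2 hold and let $p>1/2$. On every doubly stochastic sequence satisfying conditions 4 and 5, Rule 1 with the steps of Theorem 2 has*
$$\mathcal E(k)=O\big(\nu(k)^{-1/2}\log^p\nu(k)\big),$$
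*and no array of step-sizes has $\mathcal E(k)=o(\nu(k)^{-1/2})$.*

## 6 Optimization in DTNs: Case Studies

In this section the nodes satisfy Assumption 2 and use Rule 1. The weights are a fixed function of the contact graph. They are symmetric and positive exactly on the diagonal and on the contacts, as in both weight rules of [1]. There are finitely many contact graphs, so condition 4 holds and only condition 5 must be checked.

**Markov mobility.** Let the contact graph be a function of an irreducible recurrent Markov chain on a countable space. Suppose the union of the graphs over all states is connected. Every state is visited infinitely often, so Theorem 1 gives almost sure asynchronous convergence. This includes the mobility model of [1], and with it the toy example of Section 3. The chain may also be periodic, nonstationary or null recurrent.

**Unbounded space.** Let the nodes perform independent lazy simple random walks on $\mathbb Z^2$, with a contact whenever they share a site. The difference of two such walks is an irreducible symmetric walk with bounded steps on $\mathbb Z^2$, so it is recurrent. Every pair meets infinitely often, and the estimates converge almost surely, although the positions have no stationary probability distribution.

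**Infinite mean inter-contact times.** Over a wide range of time scales, measurements of human contacts show power-law tails with exponent below one [19]. Consider the gathering model (2) with $0<a<1$. Here $K(k)=\nu(k)$ is the number of gatherings before time $k$. Let $S_n=G_1+\dots+G_n$.

For $0<b<a$, the strong law gives $S_n^b\le\sum_{j\le n}G_j^b=O(n)$ almost surely. For $b>a$,

$$\Pr(S_n<n^{1/b})\le\Pr\big(\max_{j\le n}G_j<n^{1/b}\big)\le\exp\big(-2^{-a}n^{1-a/b}\big),$$

which is summable. Hence $S_n=n^{1/a+o(1)}$ and $\nu(k)=k^{a+o(1)}$ almost surely.

By Corollary 1, Rule 1 with the steps of Theorem 2 achieves $\mathcal E(k)\le k^{-a/2+o(1)}$ almost surely, without knowing $a$. No array of step-sizes achieves $O(k^{-\beta})$ with $\beta>a/2$.

## 7 Conclusion

For convex Lipschitz objectives, doubly stochastic weights and labels with a unique maximum, one local rule makes the asynchronous sub-gradient method converge whenever averaging reaches consensus from every starting time. Under condition 4, knowing the future contacts cannot improve the exponent of the worst-case rate.

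The lower bounds concern iteration (1) with step-sizes independent of the objective, and other algorithms may be faster. Like the estimates, the auxiliary variables are treated as exact real numbers. We have not optimized the dependence on $M$ or the logarithmic factor. Even in the centralized setting, predetermined steps cannot give the rate $1/\sqrt T$ at every last iterate [20]. We do not address matrices that are only row stochastic.

## A Proof of Lemma 1

The consensus property makes every $t_n$ finite, and the converse is (F3). If condition 5 fails, then from some slot on all matrices are block diagonal for one fixed nontrivial partition, so the consensus property fails.

Now assume condition 4. We use a support-growth argument, as in [21]. Fix $n$ and $j$, and let $S(t)$ be the support of $P(t,u_n)e_j$. Since the diagonal entries are positive, $S(t)$ never shrinks.

Suppose that $S(t+1)=S(t)=S$. Then $a_{il}(t)=0$ for $i\notin S$ and $l\in S$. In a doubly stochastic matrix the total weights across a cut are equal in the two directions, so no contact crosses this cut in slot $t$. The entries on $S$ are then replaced by convex combinations of themselves, and the smallest positive entry does not decrease.

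If instead the support grows, the new smallest positive entry is at least $\eta$ times the old one. The support grows at most $M-1$ times. Until it is full, it grows at least once in every connectivity interval. Hence all entries of $P(u_{n+M-1},u_n)$ are at least $\eta^{M-1}$, whenever $u_{n+M-1}$ is finite.

Such a product has the form $\theta J+(1-\theta)Q$, with $\theta=M\eta^{M-1}\le1$ and $Q$ doubly stochastic. A product of $q=\lceil1/\theta\rceil$ such matrices has all entries at least

$$\frac{1-(1-\theta)^q}{M}\ge\frac1{2M}.$$

With $c=(M-1)q$, induction and (F1) give $t_n\le u_{cn}$ for all $n$. Thus $K(k)\ge\lfloor\nu(k)/c\rfloor$. Under condition 5 every $u_n$ is finite, and so is every $t_n$. $\square$

## B Proof of Lemma 3

Write $q_r=F(z_r)-F(x^*)\ge0$.

(a) For any minimizer $y$, (9) shows that $\|z_r-y\|^2+\sum_{j\ge r}\varepsilon_j$ is nonincreasing. So $\|z_r-y\|$ converges, and $(z_r)$ is bounded. Summing (9) gives $\sum\alpha_rq_r<\infty$, and hence $\liminf q_r=0$. Some subsequence therefore converges to a minimizer $y$. For this $y$, the limit of $\|z_r-y\|$ is zero.

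(b) For $r_0\le j\le T$, put

$$Q_j=\frac1{W_j}\sum_{r=j}^T\alpha_rq_r,\qquad B_j=\sum_{r=j}^T\varepsilon_r.$$

Sum (9) from $r_0$ to $T$ with $y=x^*$, and from $j$ to $T$ with $y=z_j$. This gives

$$2Q_{r_0}\le\frac{\|z_{r_0}-x^*\|^2+B_{r_0}}{W_{r_0}},\qquad 2(Q_j-q_j)\le\frac{B_j}{W_j}.$$

For $j<T$ we have $W_{j+1}(Q_{j+1}-Q_j)=\alpha_j(Q_j-q_j)$. Therefore

$$2(Q_{j+1}-Q_j)\le\frac{\alpha_jB_j}{W_jW_{j+1}}=B_j\Big(\frac1{W_{j+1}}-\frac1{W_j}\Big).$$

Add these inequalities for $r_0\le j<T$ to the bound on $2Q_{r_0}$. The left side becomes $2Q_T=2q_T$. On the right, the coefficient of $\varepsilon_r$ telescopes to $1/W_{\min(r+1,T)}$. $\square$
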